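# A Short Proof of the Likelihood Bound for Decomposable Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conjunction of binary tests is "$\rho$-decomposable" if it can be halved repeatedly, down to single tests, with correlation at least $\rho>0$ across every split. Fleuret and Geman showed that such a conjunction of $k$ tests has probability at least $\xi\rho^{\log_2 k}$, where $\xi$ is the smallest probability of a single test. We prove this by an induction whose step takes two lines. The variances cancel from the correlation before the induction hypothesis is used, and only the inequality $2\sqrt{bc}\le b+c$ remains. The proof does not need the halves to be of nearly equal size, or any probability to be at most one-half.

## 1 Introduction

Our aim is a simple and complete proof of the theorem behind the object detector of Fleuret and Geman [3, Section 4.3]. The detector counts "arrangements," which are conjunctions of binary tests for edges. If the tests were independent, each with probability one-half, an arrangement of size $k$ would have probability $2^{-k}$. The theorem says that the decay is at worst polynomial in $k$ when the arrangement is built recursively from parts whose correlation is at least a fixed $\rho>0$.

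Suppose two parts have probabilities $p$ and $q$, and their conjunction has probability $r$. The argument in [3] writes the correlation condition as

$$r\ \ge\ pq+\rho\sqrt{p(1-p)\,q(1-q)}$$

and inserts the inductive lower bounds for $p$ and $q$. The difficulty is that the right side is neither monotone nor homogeneous in $(p,q)$. The insertion must be justified, and the resulting terms must then be recombined.

We first use the fact that a conjunction is no more likely than either of its parts. This turns the correlation condition into

$$r\ \ge\ \rho\sqrt{pq}.$$

The right side is now monotone and homogeneous, so lower bounds pass straight through it. The whole proof is in Section 4.1 and relies on none of the cited results.

## 2 Earlier Arguments

The proof in [3] is a sketch, with the induction step displayed for $k=3$. It strengthens the induction hypothesis, replacing $\log_2 k$ by $l+j2^{-l}$, where $k=2^l+j$ and $0\le j<2^l$. It bounds each variance from below by the monotonicity of $x(1-x)$ on $[0,\frac12]$. It then compares the factors under the square root so that the terms in $\xi^2$ can be removed, and returns to $\log_2 k$ by concavity.

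The detector is developed further in the thesis [2] and the journal article [4]. We have not been able to check the full texts of these. As we recall it, the proof in [4] inducts directly on the exponent $\log_2 k$, but keeps the variance estimate and uses the near equality of the two sizes to control the remaining terms. We know of no other proof. Induction over the splits and the use of concavity of the logarithm are due to Fleuret and Geman, and we retain both.

The ratio $r/\sqrt{pq}$ is Ochiai's coefficient of association [6]. Janson and Vegelius [5] observed that it is the limit of the correlation in a $2\times2$ table as the number of joint absences grows; Crall [1] gives a proof and discusses the limit in the setting of object detection. Inequalities among coefficients of this kind are studied by Warrens [7]. We claim no novelty for the elementary fact that the correlation is at most Ochiai's coefficient. Our contribution is the observation that this fact replaces all the variance estimates in the likelihood bound.

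## 3 Probabilistic Framework

Let $X_1,\dots,X_d$ be $\{0,1\}$-valued random variables, the *tests*, under a probability measure $P_1$. In [3] they are functions of an image and $P_1$ is the law of images of the object; here their joint law is arbitrary. An *arrangement* is a nonempty set $A\subset\{1,\dots,d\}$, and we put $X_A=\prod_{i\in A}X_i$.

Let $U,V$ be binary variables with $p=P_1(U=1)$, $q=P_1(V=1)$ and $r=P_1(UV=1)$. Their correlation coefficient is

$$\rho(U,V)=\frac{r-pq}{\sqrt{pq}\,\sqrt{(1-p)(1-q)}}.$$

As in [3], it is defined for $0<p,q<1$, and any condition on $\rho(U,V)$ includes this requirement.

**Definition:** *Fix $\rho>0$. Every arrangement of size one is $\rho$-decomposable. A larger arrangement $A$ is $\rho$-decomposable if it is the disjoint union of $\rho$-decomposable arrangements $B$ and $C$ such that*

- *the sizes $|B|$ and $|C|$ differ by at most one;*
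- $\rho(X_B,X_C)\ge\rho$.

We write $\mathcal A(k,\rho)$ for the family of $\rho$-decomposable arrangements of size $k$. In [3] the tests in an arrangement must also depend on disjoint sets of pixels. That condition only shrinks the family, so we omit it.

## 4 The Likelihood Bound

### 4.1 Statement and Proof

**THEOREM** (Fleuret and Geman [3])**:** *Let $k\ge1$ and $\rho>0$. Every $A\in\mathcal A(k,\rho)$ satisfies*

$$P_1(X_A=1)\ \ge\ \xi\,\rho^{\log_2 k},\qquad\text{where }\ \xi=\min_{1\le i\le d}P_1(X_i=1). \tag{1}$$

**Proof:** We use induction on $k$. The case $k=1$ is the definition of $\xi$. For $k\ge2$, split $A$ into $B$ and $C$ as in the definition, with sizes $b$ and $c$. Let $p,q,r$ be the probabilities that $X_B,X_C,X_A$ equal one, with the parts named so that $p\le q$. Since $X_A=X_BX_C$, we have $r\le p\le q$. Using $p\ge r$ in the numerator and $1-p\ge1-q>0$ in the denominator,

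$$\rho\ \le\ \frac{r-pq}{\sqrt{pq}\,\sqrt{(1-p)(1-q)}}\ \le\ \frac{r-rq}{\sqrt{pq}\,(1-q)}\ =\ \frac{r}{\sqrt{pq}}. \tag{2}$$

By induction, $p\ge\xi\rho^{\log_2 b}$ and $q\ge\xi\rho^{\log_2 c}$. Hence

$$r\ \ge\ \rho\sqrt{pq}\ \ge\ \xi\,\rho^{\,1+\frac12(\log_2 b+\log_2 c)}\ =\ \xi\,\rho^{\log_2(2\sqrt{bc})}\ \ge\ \xi\,\rho^{\log_2 k}. \tag{3}$$

The last step holds because $2\sqrt{bc}\le b+c=k$ and $0<\rho\le\rho(X_B,X_C)\le1$. $\square$

The remaining two subsections are remarks and are not needed for the theorem.

### 4.2 Unused Restrictions

The proof never compares $b$ with $c$. Thus (1) remains true if the size condition is deleted from the definition. For example, it covers arrangements grown one test at a time, each new test having correlation at least $\rho$ with the conjunction of the earlier ones. Also, only tests in $A$ enter the induction, so the minimum defining $\xi$ may be taken over $i\in A$.

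The value one-half plays no role either. The sketch in [3] bounds the variance of a test from below by $\xi(1-\xi)$, and this step can fail for a test of probability above one-half. If $\xi=0.5$, a test of probability $0.9$ has variance $0.09<0.25$. The statement of the theorem allows such tests, and the face experiments use tests of probability about one-half or more [3, Section 8.2]. Inequality (2) treats all values of $p$ and $q$ in $(0,1)$ at once.

### 4.3 A Finer Exponent

The strengthened induction hypothesis of [3] is no longer needed, but the same argument proves it too. Define $h$ on $[1,\infty)$ by

$$h(2^l+j)=l+j2^{-l},\qquad l=0,1,2,\dots,\quad j\in[0,2^l].$$

Then $h(1)=0$ and $h(2x)=1+h(x)$. The function $h$ is concave, being continuous and piecewise linear with decreasing slopes. For $b,c\ge1$ with $b+c=k$, it follows that

$$1+\tfrac12\big(h(b)+h(c)\big)\ \le\ 1+h(k/2)\ =\ h(k).$$

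This inequality and the value zero at $k=1$ are the only properties of the exponent used in Section 4.1. Therefore $P_1(X_A=1)\ge\xi\rho^{h(k)}$ for every $A\in\mathcal A(k,\rho)$, which is inequality (2) of [3]. Here again the size condition is unnecessary.

## 5 Conclusion

The likelihood bound comes from two geometric means. Across a split with correlation at least $\rho$, the probability of the whole is at least $\rho$ times the geometric mean of the probabilities of the parts. The size of the whole is at least twice the geometric mean of their sizes. Each factor of $\rho$ in probability is thus matched by a factor of at least two in size, which gives the exponent $\log_2 k$ whatever the shape of the decomposition.

## References

[1] J. Crall. The MCC approaches the geometric mean of precision and recall as true negatives approach infinity. arXiv:2305.00594, 2023; revised 2026.

[2] F. Fleuret. *Détection hiérarchique de visages par apprentissage statistique.* PhD thesis, Université Paris 6, 2000.

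[3] F. Fleuret and D. Geman. Graded learning for object detection. In *Proceedings, IEEE Workshop on Statistical and Computational Theories of Vision*, Fort Collins, CO, 1999.

[4] F. Fleuret and D. Geman. Coarse-to-fine face detection. *International Journal of Computer Vision*, 41:85–107, 2001.

[5] S. Janson and J. Vegelius. Measures of ecological association. *Oecologia*, 49:371–376, 1981.

[6] A. Ochiai. Zoogeographic studies on the soleoid fishes found in Japan and its neighbouring regions. *Bulletin of the Japanese Society of Scientific Fisheries*, 22:526–530, 1957.

[7] M. J. Warrens. Bounds of resemblance measures for binary (presence/absence) variables. *Journal of Classification*, 25:195–208, 2008.
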